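# A Short Proof That Robust Pattern Enumeration Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This note revisits the impossibility theorem of Fan, Luo, Lu and Zhu for SubIso, the problem of listing the matches of a pattern $Q$ in a graph $G$. The theorem says that unless fewP = P, no deterministic algorithm with a polynomial-time ML model is both (a) output polynomial, *i.e.,* polynomial in the input size and the number of matches, and (b) $\beta$-robust, *i.e.,* of F1 score at least a constant $\beta>0$ however poor the predictions are. Their proof passes through two reductions that preserve the number of solutions.

We give a one-paragraph proof that counts no solutions. It applies the classical time-out argument for exact enumeration, and needs only that detecting a match is NP-hard. From the same hypotheses it derives the stronger conclusion P = NP. This is best possible, since such an algorithm exists if P = NP.

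## 1 Introduction

Given a pattern $Q$ and a graph $G$, SubIso asks for the set $Q(G)$ of matches of $Q$ in $G$. Fan et al. [4] speed up the search by letting an ML model predict which partial matches can be completed. A wrong prediction may lose matches, and their main negative result ([4], Theorem 2) says that the loss cannot be kept under control: an algorithm that is both output polynomial and $\beta$-robust for a constant $\beta>0$ would imply fewP = P.

**The known proof.** The proof in [4] runs the algorithm to completion. This takes polynomial time only if there are few matches, so the proof has to control their number. It (a) starts from a machine with polynomially many accepting computations, (b) passes to SAT by a version of Cook's theorem that preserves the number of solutions, (c) passes on to SubIso by a second such reduction, and (d) substitutes the bound on the number of solutions into the time bound.

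Is any of this counting needed?

**A time-out approach.** It is not, because we need not wait for the algorithm. On an instance without matches, it stops within a fixed polynomial number of steps. If it runs longer, a match exists. If it stops in time, robustness makes it show a match whenever there is one. Time-outs of this kind are well known for *exact* enumeration [2, 7]. Our observation is that exactness plays no role in them.

**Contributions and organization.** After fixing definitions (Section 2), we show the following for deterministic algorithms.

*(1) A short proof (Section 3.1).* An output-polynomial, $\beta$-robust algorithm with $\beta>0$ and a polynomial-time model implies P = NP, and hence fewP = P. This contains Theorem 2 of [4], and uses no result of that paper.

*(2) A weaker hypothesis (Section 3.1).* If the algorithm queries its model only about its own input, then it suffices to assume the time bound for error-free predictions.

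*(3) Tightness (Section 3.2).* By a standard backtracking argument, P = NP yields an exact output-polynomial algorithm.

Section 4 covers related work and Section 5 concludes. The one outside fact that we use is the textbook NP-hardness of subgraph isomorphism. The appendix proves it from first principles, so that nothing rests on a citation.

## 2 SubIso, fewP, and Robustness

This section recalls the setting of [4].

**Graph pattern matching.** Graphs are finite and directed, with labels on vertices and edges. A *pattern* is a connected graph. A *match* of $Q$ in $G$ is an injective map $h$ from the vertices of $Q$ to those of $G$ that preserves vertex labels and sends every edge $(u,l,u')$ of $Q$ to an edge $(h(u),l,h(u'))$ of $G$. Whether a given map is a match can be checked in polynomial time (PTIME). A *partial match* is a match of a subgraph of $Q$. It is *valid* if it extends to a match of $Q$.

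We write $n$ for the size of the instance $(Q,G)$. It is NP-hard to decide whether $Q(G)\neq\emptyset$, already when $Q$ is a clique [5]; see also the appendix.

**Algorithms.** An algorithm $\mathcal A$ may consult a model $\mathcal M$, which gives each partial match a score in $[0,1]$. The model is *error-free* on an instance if it scores the valid partial matches 1 and the others 0. As in [4], a trained model runs in PTIME, so $\mathcal A$ together with its model is an ordinary algorithm. Steps are counted on a Turing machine, or on any polynomially equivalent machine.

*Efficiency.* $\mathcal A$ is *output polynomial* if, for some polynomial $p$, it halts within $p(n,|Q(G)|)$ steps on every instance.

*Accuracy.* Let Output be the set that $\mathcal A$ prints. When $Q(G)\ne\emptyset$, its F1 score is

$$\mathrm{F1}=\frac{2\,|\mathsf{Output}\cap Q(G)|}{|\mathsf{Output}|+|Q(G)|}.$$

$\mathcal A$ is *$\beta$-robust* if $\mathrm{F1}\ge\beta$ on all such instances, whatever the model predicts. We require nothing of the output when $Q(G)=\emptyset$, where recall is undefined. This only enlarges the class of algorithms that we rule out.

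**Complexity classes.** The class fewP consists of the languages accepted by nondeterministic PTIME machines with polynomially many accepting computations [1]. By definition, $\mathrm P\subseteq\mathrm{fewP}\subseteq\mathrm{NP}$.

## 3 Limits on Performance Guarantees

We prove the impossibility theorem (Section 3.1) and then its converse (Section 3.2).

### 3.1 Negative Results

**Theorem 1:** *If a deterministic algorithm for* SubIso, *with a PTIME model or with none, is output polynomial and $\beta$-robust for some $\beta>0$, then* P = NP. *In particular,* fewP = P. □

**Proof:** Let $\mathcal A$ be such an algorithm, with time bound $p$. Given $(Q,G)$, run $\mathcal A$ for $p(n,0)$ steps. Answer *no* if $\mathcal A$ has halted and nothing that it printed is a match, and answer *yes* otherwise. This test takes polynomial time.

(a) If $Q(G)=\emptyset$, then $\mathcal A$ halts within $p(n,0)$ steps and has no match to print. The answer is *no*.

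(b) If $Q(G)\neq\emptyset$, then either $\mathcal A$ is still running, or it has halted with $\mathrm{F1}\ge\beta>0$ and so has printed a match. Either way the answer is *yes*.

The test thus decides the NP-hard question whether $Q(G)\ne\emptyset$. Hence P = NP, and fewP, which lies between the two, equals P. □

**Example 1:** Let $Q$ and $G$ be cliques on $k$ and $2k$ vertices, with a single label. There are $(2k)!/k!$ matches, and a $\beta$-robust algorithm must print at least a $\beta/2$ fraction of them. We cannot afford to let it finish, and the restriction to fewP in [4] serves to exclude such instances. For large $k$, the test above simply interrupts the run and answers *yes*. □

The proof uses the time bound only on instances without matches. On those instances, perfect predictions are trivial to make. This gives more at no extra cost.

**Corollary 2:** *Let $\mathcal A$ be deterministic, query its model only about partial matches of its input, and be $\beta$-robust for some $\beta>0$. Suppose that $\mathcal A$ obeys an output-polynomial time bound whenever the model is error-free on the input, with each query counted as one step. Then* P = NP. □

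**Proof:** Give $\mathcal A$ the model that always returns 0. If $Q(G)=\emptyset$, no partial match is valid, so this model is error-free and (a) holds. Robustness applies to every model, so (b) holds as well. □

*Remark.* (1) The proofs use only $\mathrm{F1}>0$, so $\beta$ may depend on the instance and be arbitrarily small.

(2) Theorem 1 also covers a randomized algorithm whose guarantees hold on every run: fix all its random bits to 0. If instead the two guarantees hold together with probability at least $2/3$ on each instance, then the same test errs with probability at most $1/3$, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.2 Positive Results

The conclusion of Theorem 1 is equivalent to its hypothesis.

**Proposition 3:** *If* P = NP, *then* SubIso *has a deterministic output-polynomial algorithm that uses no model and prints exactly $Q(G)$. It is therefore 1-robust.* □

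**Proof:** Deciding whether a partial match is valid is in NP, and so in P. Order the vertices of $Q$ as $u_1,\dots,u_k$, and search depth-first from the empty map. At a map defined on $u_1,\dots,u_i$ with $i<k$, try every image for $u_{i+1}$, and descend only if the result is a valid partial match. Print the maps reached at depth $k$.

Each match is printed exactly once, and nothing else is printed. Every nonempty map visited is the restriction of a match to a prefix of the order. Hence at most $k|Q(G)|+1$ maps are visited, each at polynomial cost. □

## 4 Related Work

We group the earlier work by topic.

*Hardness of enumeration.* Lawler, Lenstra and Rinnooy Kan [7] showed that the maximal sets of an independence system cannot be listed in output-polynomial time unless P = NP. Stopping an enumerator at a deadline is a standard way to prove such bounds. Closest to our proof is Proposition 5 of Capelli and Strozecki [2]. It stops an exact SAT enumerator at its time bound for unsatisfiable formulas, and proves the converse by backtracking.

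Both ideas are taken from that literature, and we claim neither as new. Our setting differs in two ways. (1) The enumerator may miss almost all solutions and print wrong ones. (2) In Corollary 2, it has to be fast only when it is well advised.

*Algorithms with oracles.* Schöning [9] and Ko [6] studied decision algorithms that are correct under every oracle and fast under a helpful one. Corollary 2 is in the same spirit. Its particular point is that, for the predictions used in [4], the helpful oracle on negative instances is a constant.

*Robust enumeration for SubIso.* The problem and the fewP theorem are due to Fan et al. [4], whose proof is the only earlier one that we know of. This note departs from it as follows. (1) It needs no reduction that preserves the number of solutions, and no bound on that number. (2) It uses the time bound at the single output size 0. (3) It concludes P = NP, which is not known to follow from fewP = P. We do not address the algorithms of [4] or their positive guarantees.

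## 5 Conclusion

The impossibility theorem of [4] follows from one time-out. (1) A deterministic algorithm for SubIso with a PTIME model can be both output polynomial and $\beta$-robust, for some $\beta>0$, if and only if P = NP. (2) The obstacle is the cost of finding out that there is no match. Output-polynomial guarantees for robust algorithms should therefore be sought on classes of patterns and graphs for which detecting a match is tractable.

## Appendix

### Proof That Detecting a Match Is NP-Hard

This is the usual computation table [3, 8], written as a graph. A reader who accepts the textbook fact can skip it.

Fix a language in NP and a deterministic one-tape verifier $D$ for it. The verifier reads $x\#z$, where the witness $z$ is a binary string whose length is a fixed polynomial in $|x|$. We may assume that for some $T\ge|x\#z|$, polynomial in $|x|$, the head starts on cell 1, stays within cells $1,\dots,T$, and has halted on cell 1 by time $T$. A halted configuration repeats forever.

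The *content* of a cell is its symbol, together with the state if the head is there. Cells $0$ and $T+1$ hold a border symbol $\vdash$. Contents range over a fixed finite set $\Delta$. A fixed function $\delta:\Delta^3\to\Delta$ gives the next content of a cell from the current contents of its left neighbor, itself and its right neighbor. Let $I_i$ be the set of possible contents of cell $i$ at time 0. It is $\{0,1\}$ for the cells of $z$, and a singleton determined by $x$ for the other cells.

We build $Q$ and $G$ as follows, with one label on all edges.

(1) The pattern $Q$ is the grid on the pairs $(t,i)$ with $0\le t\le T$ and $1\le i\le T$. Each vertex is labeled by its own name. Edges go from $(t,i)$ to $(t,i+1)$ and to $(t+1,i)$, when these exist.

(2) The graph $G$ has a vertex $(t,i;a,b,c)$, labeled $(t,i)$, for each vertex $(t,i)$ of $Q$ and each $(a,b,c)\in\Delta^3$ such that

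- $a$ is $\vdash$ if $i=1$, and $c$ is $\vdash$ if $i=T$;
- $b\in I_i$ if $t=0$; and
- $b$ carries the accepting state if $(t,i)=(T,1)$.

Edges go from $(t,i;a,b,c)$ to all vertices of the forms $(t,i+1;b,c,\cdot)$ and $(t+1,i;\cdot,\delta(a,b,c),\cdot)$.

Both graphs have size $O(T^2)$, apart from the encoding of names, and can be built in PTIME. We show that $D$ accepts $x\#z$ for some $z$ if and only if $Q(G)\neq\emptyset$.

($\Rightarrow$) Take an accepting run. Map $(t,i)$ to $(t,i;a,b,c)$, where $a,b,c$ are the contents of cells $i-1,i,i+1$ at time $t$. These tuples are distinct vertices of $G$, and they are joined by the required edges. So the map is a match.

($\Leftarrow$) Take a match. The edges within row $t$ force its triples to be the consecutive windows of a single word $w_t$ with $\vdash$ at both ends. By the choice of the sets $I_i$, the word $w_0$ is the initial configuration on some $x\#z$. The edges between rows force $w_{t+1}$ to arise from $w_t$ by $\delta$. By induction, $w_t$ is the configuration of $D$ at time $t$. The condition at $(T,1)$ then says that $D$ accepts. □
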